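# Stable Advantages Make Policy Optimization Horizon-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Advantage Estimation is motivated by the hypothesis that, in many environments, the advantage function changes much less with the policy than the $Q$-function does. We ask whether this stability alone makes an environment easy to control. We measure it by a constant $\kappa$, which can be $O(1)$ even when the environment does not mix, actions have permanent effects, and values differ by order $1/(1-\gamma)$ between states. Greedy policy iteration does not benefit from a small $\kappa$. We prove that annealed soft policy iteration does: it finds the optimal advantage function to accuracy $\varepsilon$ with $\tilde O(\kappa\log(1/\varepsilon))$ approximate advantage evaluations, for any discount factor and any number of states. The same holds in turn-based zero-sum games. Up to logarithmic factors, the bound is optimal among methods that act only where they have seen a nonzero advantage. The proof rests on a new variance inequality for advantage functions that needs no bound on the values.

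## 1 Introduction

Guarantees for policy optimization usually scale with the horizon $H=1/(1-\gamma)$, because a change of policy can move the $Q$-function by $H$ times its immediate effect. Much of this movement may be irrelevant to the agent. If actions do not affect transitions, for example, all $Q$-values at a state move together and no decision is affected. Pan et al. (2022) used this example to argue that the advantage function is the more stable object, and introduced Direct Advantage Estimation (DAE) to learn it without values.

Their argument concerns estimation. Here we ask the corresponding question for control. *If the advantage function is stable, how many times must it be re-estimated before the policy is nearly optimal?*

It is not clear that the answer is free of $H$. Stability does not make policy improvement a contraction, so one change of decision can trigger another indefinitely. Nor does it allow us to shorten the horizon, since an unlikely effect may last forever.

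Our contributions are as follows.

- We identify the exact stability constant of the advantage function, and show that greedy policy iteration can need $\Omega(H)$ steps when this constant is bounded (Section 3).
- We prove a variance inequality that replaces the law of total variance when only advantages are bounded (Theorem 1).
- We deduce our main result: a number of evaluations nearly linear in the stability constant suffices, without any mixing or coverage assumption (Theorem 2). Section 5 gives a nearly matching lower bound for a natural class of methods.

## 2 Background

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite Markov decision process (MDP) with $r\in[0,1]$ and $\gamma<1$. Policies are stationary and may be randomized. For functions $f(s,a)$ and $W(s)$, write
$$f^\pi(s)=\sum_a\pi(a|s)f(s,a),\qquad (PW)(s,a)=\sum_xP(x|s,a)W(x).$$
Let $P_\pi$ be the transition matrix of $\pi$, and $N^\pi=(I-\gamma P_\pi)^{-1}$. The value and advantage functions for a reward $f$ are
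$$V_f^\pi=N^\pi f^\pi,\qquad A^\pi_f=f+\gamma PV_f^\pi-V_f^\pi.$$
We drop the subscript when $f=r$, and set $Q^\pi=V^\pi+A^\pi$. A function of the state is treated as a reward that ignores the action, so that
$$A_f^\pi=f-f^\pi+A^\pi_{f^\pi}.\tag{1}$$
Finally, $\operatorname{gap}(f)=\max_{s,a,b}\,[f(s,a)-f(s,b)]$.

**Advantage evaluation.** A function $f$ is *$\pi$-centered* if $f^\pi=0$. Pan et al. (2022, Theorem 1) show that minimizing the DAE loss over $\pi$-centered functions recovers the advantage function at all reachable state-action pairs. We call one computation of $A_f^\pi$, exact or approximate, an *evaluation*, and we measure cost in evaluations.

**Reward shaping.** Write $f\simeq f'$ if $f-f'=\gamma PW-W$ for some $W$. Such rewards have the same advantage functions and the same value differences between policies (Ng et al., 1999). Note that $A_f^\pi\simeq f$.

**Games.** Our main result allows each state to carry a sign $j(s)$, equal to $+1$ if a maximizer acts there and $-1$ if a minimizer does. A policy then specifies the play of both. The optimal value $V^*$ and advantage $A^*=r+\gamma PV^*-V^*$ are determined by $\max_a j(s)A^*(s,a)=0$ (Shapley, 1953). MDPs are the case $j\equiv1$.

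## 3 Revisiting the stability of the advantage function

For a triple $e=(s,a,b)$, the effect of choosing $a$ instead of $b$ on future visits is the row vector
$$c_e^\pi=\gamma\big(P(\cdot|s,a)-P(\cdot|s,b)\big)N^\pi .$$
For every state function $g$,
$$A_g^\pi(s,a)-A_g^\pi(s,b)=c_e^\pi\cdot g.\tag{2}$$

**Definition 1.** The *causal horizon* is $\kappa_\star=\max_{\pi,e}\|c_e^\pi\|_1$.

**Proposition 1.**

(i) For policies $\pi,\pi'$, let $g(s)=\sum_a\pi'(a|s)A^\pi(s,a)$ be the immediate effect of the change. Then
$$\operatorname{gap}(A^{\pi'}-A^\pi)\le\kappa_\star\|g\|_\infty,\qquad \|Q^{\pi'}-Q^\pi\|_\infty\le\gamma H\|g\|_\infty .$$
If every state has a nonzero advantage under some policy, neither constant can be lowered in the given MDP.

(ii) Start two trajectories from $(s,a)$ and $(s,b)$, follow $\pi$, and kill each with probability $1-\gamma$ per step. Consider pairs of randomized stopping times, at least $1$, whose stopped states have the same sub-probability law. The least expected total number of states visited after time $0$ and strictly before stopping is $\|c_e^\pi\|_1$.

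(iii) The maximum in Definition 1 is attained by a deterministic policy.

All proofs are in Appendix A. By (i), $\kappa_\star\ll H$ is a precise form of the stability hypothesis. Pan et al. obtain stability from an action being forgotten at a fixed time. Part (ii) gives a converse, once the two trajectories may be stopped at different random times.

Suppose that, under every policy, the two trajectories can be coupled to disagree at only $m$ steps on average. Then $\kappa_\star\le2m$. The two copies can share any uncontrolled part of the state, however slowly it evolves. Thus rapid mixing implies a small causal horizon, but is far from necessary.

Effects need not even be short-lived. Consider a state where *waiting* pays $1/4$ and stays put. *Investing* pays $0$ and, with probability $1-\gamma$, leads to an absorbing state of reward $1$; otherwise it also stays put. Here $\kappa_\star\le2$. Always investing is worth $H\gamma/(1+\gamma)\approx H/2$, yet any lookahead shorter than $H/4$ prefers to wait, which is worth $H/4$.

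One might expect policy iteration to exploit stability automatically, since it uses only advantages. It does not.

**Proposition 2.** For all $\gamma\ge3/4$ and $K$, there is a two-action MDP with $\kappa_\star\le32$ and an initial policy $\mu_0$ whose greedy policy iterates satisfy
$$(1-\gamma)\|V^*-V^{\mu_k}\|_\infty\ge10^{-4}\gamma^{2k}\qquad\text{for all }k\le K.$$

In this example each mistake makes the preceding state err in order to avoid it. Mistakes therefore travel along a chain instead of disappearing.

## 4 Horizon-free policy optimization

Fix a number $\kappa\ge\max(1,\kappa_\star)$, and set
$$L=1+\ln\kappa,\qquad \ell=4+\ln|\mathcal A|,\qquad \eta=\frac1{2400\,\kappa\ell L^2}.$$
We use soft policy iteration with a falling temperature, written in terms of advantages alone.

> **Algorithm 1: Annealed soft policy iteration**
>
> Let $\pi_0$ be uniform. For $k=0,1,\dots$:
>
> 1. Set $\tau_k=\eta^{-1}(1+\eta)^{-k}$.
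> 2. Let $A_k$ be the advantage function of $\pi_k$ for the reward $r-\tau_k\,j\ln(\pi_k/\pi_0)$. Obtain $\hat A_k$ with $\|\hat A_k-A_k\|_\infty\le\eta\tau_k$.
> 3. Set $\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(j(s)\hat A_k(s,a)/\tau_k\big)$.

The issue is whether the policy can keep up with cooling at this speed. In units of the temperature, an update removes a residual reward $g$ and leaves behind a new one of the order of
$$\Gamma_g^\pi(s)=\sum_a\pi(a|s)A_g^\pi(s,a)^2 .$$
We must bound the effect of this new reward on later advantages. If $|A_g^\pi|\le\theta$, then (2) gives the bound $\kappa\theta^2$. This is below $\theta$ only when $\theta\lesssim1/\kappa$, and it leads to about $\kappa^2$ evaluations. The usual way to save such a factor is the law of total variance, but that involves the range of the values, which $\kappa$ does not control.

We instead measure a reward by its effect under *every* policy, with an allowance for distance from the current one. Let
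$$h^2_{\nu,\pi}(s)=\sum_a\Big(\sqrt{\nu(a|s)}-\sqrt{\pi(a|s)}\Big)^2.$$

**Definition 2.** For a state function $g$, with absolute values taken entrywise,
$$\|g\|_\pi=\sup_{\nu,e}\frac{|c_e^\nu|\cdot|g|}{1+|c_e^\nu|\cdot h^2_{\nu,\pi}} .$$

**Theorem 1.** For every policy $\pi$ of full support and every state function $g$,
$$\|\Gamma_g^\pi\|_\pi\le68L^2\,\|g\|_\pi^2 .$$

In particular, if $|g|\le1$, then $|c_e^\pi|\cdot\Gamma_g^\pi\le68L^2\kappa^2$, where the direct bound is $\kappa^3$. An action therefore cannot have a large effect on visits to states where the advantages are themselves large.

The proof writes $V_g^\pi$ as an average of solutions to nonlinear Bellman equations, all with small action gaps. Along this family, each state switches once between risk-averse and risk-seeking behavior. The switching points are chosen by a fixed-point theorem so that the perturbations cancel on average. A large variance would then force some action gap to move farther along the family than stability permits.

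**Theorem 2.** In every MDP or turn-based zero-sum game with $\kappa_\star\le\kappa$, Algorithm 1 satisfies
$$\|A^{\pi_k}-A^*\|_\infty\le4\kappa\ell\,\tau_k,\qquad(1-\gamma)\|V^{\pi_k}-V^*\|_\infty\le2\ell\,\tau_k .$$
No player can gain more than $2\ell\tau_kH$ by deviating from $\pi_k$, from any state. For $\varepsilon\in(0,1)$, both displayed errors are at most $\varepsilon$ after
$$O\big(\kappa\,\ell L^2\log(\kappa\ell/\varepsilon)\big)$$
evaluations.

Neither the number of evaluations nor their required accuracy depends on $\gamma$ or $|\mathcal S|$. The proof does not use monotone improvement, which is why it covers games in which both players update simultaneously.

## 5 A lower bound

Call a state *inactive* if all advantage functions computed so far vanish there. Call a method *advantage-driven* if the policies it evaluates or returns are uniform at inactive states, and the rewards it evaluates equal $r$ there. At other states it is unrestricted.

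With exact evaluations and a uniform start, this class contains Algorithm 1, policy iteration that leaves ties unchanged, and natural policy gradient with any step sizes, momentum and entropy schedule.

**Proposition 3.** For all integers $m\ge2$ and $k\ge0$, and all $\gamma\in[1-1/m,1)$, there is an MDP with $m$ actions and $\kappa_\star\le2m$ in which every advantage-driven method using $k$ exact evaluations returns a policy with
$$\|A^\pi-A^*\|_\infty\ge e^{-4(k+1)/m}.$$

Taking $\kappa=2m$, such methods need at least $(\kappa/8)\ln(1/\varepsilon)-1$ evaluations. This matches Theorem 2 up to a factor polylogarithmic in $\kappa$. We make no claim about methods outside this class.

## 6 Related work

Baird (1993) introduced the advantage function. Pan et al. (2022) proposed its stability as a hypothesis and tested it empirically, without a convergence analysis. Bounded advantages also appear as a recoverability condition in imitation learning (Ross et al., 2011). Jiang et al. (2016) bound the loss from shallow planning by how much transitions vary with the action. Mustafin et al. (2024) solve MDPs by repeated reward shaping, a viewpoint our proof shares.

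For general discounted MDPs, policy iteration, entropy-regularized natural policy gradient and policy mirror descent converge at rate $\gamma$ (Cen et al., 2022; Johnson et al., 2023; see also Nanda and Chen, 2026). Johnson et al. show that this rate is tight for mirror descent. Discount-free analyses typically assume that every policy mixes (Even-Dar et al., 2009; Li et al., 2022; Arda and Eryilmaz, 2026) or that a common state is reached quickly (Akian and Gaubert, 2013; Feinberg and Huang, 2015). These assumptions bound value differences between all states, whereas ours only compares actions at the same state. We know of no earlier bound that is polynomial in $\kappa_\star$, $\log|\mathcal A|$ and $\log(1/\varepsilon)$ alone.

The ingredients of Algorithm 1 are standard. Policy iteration is Newton's method (Puterman and Brumelle, 1979), its soft version converges quadratically near the solution (Cen et al., 2022), and following a smoothed solution path is a classical device (Burke and Xu, 1998). The new step is Theorem 1, whose counterpart for bounded values is the total variance argument of Azar et al. (2013). Proposition 1(ii) adapts the exit-frequency argument of Lovász and Winkler (1995) and is a form of shift-coupling (Aldous and Thorisson, 1993). Proposition 3 uses the zero-chain technique of Carmon et al. (2020).

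## 7 Conclusions and future directions

Stability of the advantage function is enough to remove the horizon from the number of rounds of policy optimization. Soft updates achieve this, while greedy updates can fail to.

Three questions remain. (1) We count evaluations that are accurate at all states. The number of samples DAE needs for each one may still depend on the horizon. (2) The causal horizon is a maximum over all policies, and it would be useful to require stability only near those met in training. (3) We do not know whether the factor $L^2$ in Theorem 1 is necessary.

## A Proofs

### A.1 Proof of Proposition 1

(i) The Bellman equations give $V^{\pi'}-V^\pi=N^{\pi'}g$. Hence $Q^{\pi'}-Q^\pi=\gamma PN^{\pi'}g$, which implies both inequalities.

For sharpness, note that advantages are rational functions of the policy. So, for a dense set of full-support $\pi'$, the centered vector $A^{\pi'}(s,\cdot)$ is nonconstant at every $s$. Fix such a $\pi'$. As a function of $\pi$,
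$$g=-(I-\gamma P_{\pi'})N^\pi\,(A^{\pi'})^\pi .$$
This vanishes at $\pi=\pi'$. Its derivative there is $\delta\mapsto-\sum_a\delta(a|\cdot)A^{\pi'}(\cdot,a)$, which is onto $\mathbb R^{\mathcal S}$. Thus $g$ covers a neighborhood of zero. Take $g$ proportional to $\operatorname{sign}c_e^{\pi'}$ for the first inequality and constant for the second. Conclude by continuity in $\pi'$.

(ii) Let $n,n'$ be the vectors of expected visit counts. Each arrival at a state either stops or is counted, so the stopped laws are
$$\rho=\gamma P(\cdot|s,a)-n(I-\gamma P_\pi),\qquad\rho'=\gamma P(\cdot|s,b)-n'(I-\gamma P_\pi).$$
They agree exactly when $n-n'=c_e^\pi$, which gives the lower bound.

Conversely, let $n,n'$ be the positive and negative parts of $c_e^\pi$, and define $\rho=\rho'$ by the display. At each state either $n$ or $n'$ vanishes, so $\rho\ge0$. Stop the first trajectory at $x$ with probability $\rho(x)/(\rho(x)+n(x))$, arbitrarily if this is $0/0$. The vector $n$ solves the linear equations for the visit counts of this rule, and their solution is unique because $\gamma<1$. Treat the second trajectory likewise.

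(iii) By Cramer's rule, $c_e^\pi\cdot g$ is a ratio of affine functions of each row $\pi(\cdot|x)$, with positive denominator. It is therefore maximized at a vertex, one row at a time. Now maximize over $|g|\le1$. ∎

### A.2 Proof of Proposition 2

The states are $(i,d)$ with layer $1\le i\le K+3\lceil H\rceil$ and $d\in\{0,1,2\}$. All states in layers $i\le0$ are identified with one absorbing state.

For $d\ge1$, both actions move $(i,d)$ to $(i-1,d-1)$. At $(i,0)$, *walking* leads to $(i-1,0)$. *Jumping* leads to $(i-1,1)$ or $(i-1,2)$ with equal probability, and costs $\gamma^{2i}$. All other costs are zero, and the reward is one minus the cost. Always walking is optimal.

*Causal horizon.* Fix a deterministic policy and start from any state in layer $i$.

- If layer $i-1$ walks, we reach $(i-2,0)$ with probability at least $1/2$.
- If layer $i-1$ jumps and layer $i-2$ walks, we reach $(i-3,0)$ with probability at least $1/2$.
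- If both jump, we reach $(i-4,0)$ with probability at least $1/4$.

Total variation between laws on one layer thus contracts by $3/4$ every four steps. By Proposition 1(iii), $\kappa_\star\le2\cdot4\sum_{n\ge0}(3/4)^n=32$.

*Iterates.* Write the discounted cost from $(i,0)$ as $\gamma^iv_i$, with $v_i=0$ for $i\le0$. Walking gives $v_i=v_{i-1}$, and jumping gives $v_i=\gamma^i+(v_{i-2}+v_{i-3})/2$. With $\Delta_i=v_i-v_{i-1}$, the greedy policy jumps at layer $i$ when
$$\Delta_{i-1}+\Delta_{i-2}/2>\gamma^i,$$
and walks when the reverse inequality holds.

Let $\mu_k$ jump exactly at layers $k+1,k+4,k+7,\dots$. Then $\Delta_i=\gamma^i$ at these layers and $\Delta_i=0$ elsewhere. Since $\gamma^{i-1}>\gamma^i>\gamma^{i-2}/2$, the greedy successor of $\mu_k$ is $\mu_{k+1}$.

From layer $i=k+3\lceil H\rceil$, the cost of $\mu_k$ is at least $H\gamma^{2i}\ge H\gamma^{2k}\gamma^{6(H+1)}$. Finally, $\gamma^{6(H+1)}\ge(3/4)^{30}>10^{-4}$. ∎

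### A.3 Proof of Theorem 1

Fix any $\theta>\|g\|_\pi$. It suffices to prove $\|\Gamma_g^\pi\|_\pi\le68L^2\theta^2$. For $e=(s,a,b)$, let $D_eW=\gamma(PW)(s,a)-\gamma(PW)(s,b)$. For every policy $\nu$,
$$D_eW=c_e^\nu\cdot(W-\gamma P_\nu W).\tag{3}$$

**Step 1: A family of Bellman equations.** For a state $x$ and $y\in\mathbb R^{\mathcal A}$, define
$$\varphi_x(y)=\max\Big\{\sum_a\pi(a|x)(\lambda_ay_a-\theta\lambda_a^2):\ \lambda\in[-1,1]^{\mathcal A},\ \sum_a\pi(a|x)\lambda_a=0\Big\}.$$
The maximizer $\lambda$ is unique by strict concavity. Hence $\varphi_x$ is continuously differentiable, with $\partial\varphi_x/\partial y_a=\pi(a|x)\lambda_a$. Also $\varphi_x\ge0$, with equality only if $\lambda=0$.

If $\max y-\min y\le\theta$, the maximizer is $(y-\bar y)/(2\theta)$, where $\bar y$ is the mean under $\pi(\cdot|x)$. In that case
$$\varphi_x(y)=\frac{\operatorname{Var}_{\pi(\cdot|x)}(y)}{4\theta}.\tag{4}$$

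For $\sigma\in[-1,1]^{\mathcal S}$, consider the equation
$$W(x)=g(x)+\gamma(P_\pi W)(x)+\sigma_x\,\varphi_x\big(\gamma PW(x,\cdot)\big).\tag{5}$$
The Jacobian of the right side in $W$ is $\gamma P_\mu$, where
$$\mu(a|x)=\pi(a|x)\big(1+\sigma_x\lambda_a(x)\big)$$
is a policy. The right side is thus a $\gamma$-contraction in the supremum norm, and (5) has a unique solution $W^\sigma$. By the implicit function theorem, $W^\sigma$ is continuously differentiable in $\sigma$, and
$$\frac{\partial\,D_eW^\sigma}{\partial\sigma_x}=c_e^\mu(x)\,\varphi_x ,$$
with $\mu$ and $\varphi_x$ evaluated at $W^\sigma$.

**Step 2: All solutions have small action gaps.** Fix $e$, and let $\sigma$ maximize $D_eW^\sigma$ over the cube. First-order optimality gives $\sigma_x=\operatorname{sign}c_e^\mu(x)$ whenever $c_e^\mu(x)\varphi_x\ne0$.

Put $\chi(x)=\sum_a\pi(a|x)\lambda_a(x)^2$, which vanishes where $\varphi_x$ does. Since $|\sqrt{1+t}-1|\le|t|$ for $t\ge-1$, we have $h^2_{\mu,\pi}\le\chi$. Equation (5) can be rewritten as $W^\sigma-\gamma P_\mu W^\sigma=g-\theta\sigma\chi$. By (3) and Definition 2,
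$$D_eW^\sigma=c_e^\mu\cdot g-\theta\,|c_e^\mu|\cdot\chi\le\theta\big(1+|c_e^\mu|\cdot h^2_{\mu,\pi}\big)-\theta\,|c_e^\mu|\cdot h^2_{\mu,\pi}=\theta .$$
As $e$ was arbitrary, $\operatorname{gap}(\gamma PW^\sigma)\le\theta$ for every $\sigma$. So (4) applies at every solution of (5).

**Step 3: Balancing.** Now fix any $\nu$ and $e$. Write $c=c_e^\nu$, $h=h_{\nu,\pi}$ and $\langle F\rangle=\sum_x|c(x)|F(x)$. Choose $\omega_x\in\{\pm1\}$ with $\omega_xc(x)=|c(x)|$. For thresholds $t\in[0,1]^{\mathcal S}$ and $z\in[0,1]$, set
$$\sigma_x(z)=\omega_x\operatorname{sign}(z-t_x),\qquad W_z=W^{\sigma(z)},$$
$$y_z=\gamma PW_z,\qquad v_z(x)=\operatorname{Var}_{\pi(\cdot|x)}\,y_z(x,\cdot).$$

The function
$$F_x(t)=\int_0^1\operatorname{sign}(z-t_x)\,v_z(x)\,dz$$
is continuous in $t$ by dominated convergence. It is nonnegative when $t_x=0$ and nonpositive when $t_x=1$. By Brouwer's theorem, the map $t\mapsto t+F(t)$, clipped coordinatewise to $[0,1]$, has a fixed point. The two sign conditions force $F(t)=0$ there. Fix this $t$.

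Integrating (5) over $z$ now cancels the last term, so $\int_0^1W_z\,dz=N^\pi g$. Standard deviation is a seminorm, and therefore
$$\sqrt{\Gamma_g^\pi(x)}\le m(x):=\int_0^1\sqrt{v_z(x)}\,dz.\tag{6}$$

**Step 4: The action gap along the family.** By (3), (4) and (5),
$$D_eW_z=c\cdot\Big(g+y_z^\pi-y_z^\nu+\frac{\sigma(z)v_z}{4\theta}\Big).\tag{7}$$
Center $y_z$ under $\pi$ and expand $\nu-\pi=2\sqrt\pi(\sqrt\nu-\sqrt\pi)+(\sqrt\nu-\sqrt\pi)^2$. Cauchy–Schwarz and Step 2 give
$$|y_z^\pi-y_z^\nu|\le2h\sqrt{v_z}+\theta h^2 .$$
Since $F_x(t)=0$, we also have
$$\int_0^1(z-\tfrac12)\,\sigma_x(z)v_z(x)\,dz=\omega_xJ(x),\qquad J(x):=\int_0^1|z-t_x|\,v_z(x)\,dz .$$

Multiply (7) by $z-\frac12$ and integrate. The term containing $g$ vanishes. The left side is at most $\theta/4$, by Step 2 and $\int_0^1|z-\frac12|\,dz=\frac14$. Hence
$$\langle J\rangle\le\theta^2\big(1+\langle h^2\rangle\big)+4\theta\langle hm\rangle.\tag{8}$$

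**Step 5: From $J$ to $m$.** Let $\delta=\exp(-L/2)$, and split the integral in (6) at $|z-t_x|=\delta$. On the inner part use $\sqrt{v_z}\le\theta/2$. On the outer part use Cauchy–Schwarz and $\int dz/|z-t_x|\le2\ln(1/\delta)=L$. This gives
$$m\le\delta\theta+\sqrt{LJ}.$$
Since $\langle1\rangle\le\kappa$ and $2\delta^2\kappa\le1$, inequality (8) yields
$$\langle m^2\rangle\le\theta^2+2L\theta^2\big(1+\langle h^2\rangle\big)+8L\theta\langle hm\rangle .$$
Apply $8L\theta hm\le m^2/2+32L^2\theta^2h^2$ and rearrange. With (6),
$$\langle\Gamma_g^\pi\rangle\le\langle m^2\rangle\le68L^2\theta^2\big(1+\langle h^2\rangle\big).$$
As $\nu$ and $e$ were arbitrary, the theorem follows. ∎

### A.4 Proof of Theorem 2

The map $\|\cdot\|_\pi$ is a seminorm and is monotone in $|g|$. We need two further properties.

**Lemma 1.** (a) $\|A_g^\pi\|_\infty\le\|g\|_\pi\le\kappa\|g\|_\infty$. (b) If $\|h^2_{\pi,\pi'}\|_\pi\le1/4$, then $\|g\|_{\pi'}\le4\|g\|_\pi$ for all $g$.

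*Proof.* For the first inequality in (a), take $\nu=\pi$ in Definition 2, and use (2) and the centering of $A_g^\pi$. The second is immediate.

For (b), fix $\nu,e$ and define $\langle\cdot\rangle$ as above. The triangle inequality for $h$ gives
$$\langle h^2_{\nu,\pi}\rangle\le2\langle h^2_{\nu,\pi'}\rangle+2\langle h^2_{\pi,\pi'}\rangle\le2\langle h^2_{\nu,\pi'}\rangle+\tfrac12\big(1+\langle h^2_{\nu,\pi}\rangle\big).$$
Thus $1+\langle h^2_{\nu,\pi}\rangle\le4(1+\langle h^2_{\nu,\pi'}\rangle)$. ∎

**The invariant.** Put
$$\theta=2\kappa\ell\eta=\frac1{1200L^2},\qquad\alpha_k=\frac{A_k}{\tau_k},\qquad\psi_k=\ln\frac{\pi_k}{\pi_0}.$$
We show by induction that $\alpha_k=A^{\pi_k}_{f_k+w_k}$ for a reward $f_k$ and a state function $w_k$ satisfying
$$jf_k\le\eta\ell,\qquad(f_k^2)^{\pi_k}\le\eta^2\ell^2,\qquad\|w_k\|_{\pi_k}\le\theta/2.\tag{9}$$
For $k=0$, take $f_0=\eta r$ and $w_0=0$.

Assume (9), and let $g=f_k^{\pi_k}+w_k$. Then $\|g\|_{\pi_k}\le\kappa\eta\ell+\theta/2=\theta$. By (1) and Lemma 1(a),
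$$\alpha_k=f_k-f_k^{\pi_k}+A_g^{\pi_k},\qquad j\alpha_k\le2\eta\ell+\theta\le2\theta.\tag{10}$$

Let $\xi$ be the error $(\hat A_k-A_k)/\tau_k$ after centering under $\pi_k$. Centering does not change the update, and $|\xi|\le2\eta$. The update reads
$$\psi_{k+1}=\psi_k+j(\alpha_k+\xi)-u,\qquad u=\ln\big(\exp[j(\alpha_k+\xi)]\big)^{\pi_k}.$$
The exponent is $\pi_k$-centered, so $u=\mathrm{KL}(\pi_k\|\pi_{k+1})\ge h^2_{\pi_k,\pi_{k+1}}$ at every state.

The exponent is also at most $1$, and $\exp(x)\le1+x+x^2$ for all $x\le1$. Using (9) and (10),
$$u\le\big((\alpha_k+\xi)^2\big)^{\pi_k}\le2\Gamma_g^{\pi_k}+2(\eta\ell+2\eta)^2 .$$
Theorem 1 and $\ell\ge4$ give
$$\|u\|_{\pi_k}\le136L^2\theta^2+\tfrac92\kappa\eta^2\ell^2\le138L^2\theta^2\le\tfrac14 .$$
So Lemma 1(b) applies, and $\|u\|_{\pi_{k+1}}\le552L^2\theta^2$.

By the definition of $\alpha_k$ and the update,
$$r/\tau_k\simeq j\psi_k+\alpha_k=j\psi_{k+1}-\xi+ju.\tag{11}$$
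Multiplying by $1+\eta$ shows that $r/\tau_{k+1}-j\psi_{k+1}\simeq f_{k+1}+w_{k+1}$, where
$$f_{k+1}=\eta j\psi_{k+1}-(1+\eta)\xi,\qquad w_{k+1}=(1+\eta)ju .$$
Hence $\alpha_{k+1}=A^{\pi_{k+1}}_{f_{k+1}+w_{k+1}}$.

The third condition in (9) holds because $552(1+\eta)/1200\le1/2$. For the other two, note that $\psi_{k+1}\le\ln|\mathcal A|$. Also $(\psi_{k+1}^2)^{\pi_{k+1}}\le\ln^2|\mathcal A|+1$, since $t\ln^2t\le1$ on $(0,1]$. Together with $(1+\eta)|\xi|\le3\eta$, this completes the induction.

**Error bounds.** Let $B=\tau_k(j\psi_k+\alpha_k)$, so that $B\simeq r$ by (11). We have $(jB)^{\pi_k}=\tau_k\mathrm{KL}(\pi_k\|\pi_0)$. With (10), at every state,
$$0\le(jB)^{\pi_k}\le\max_a jB\le\ell\tau_k.\tag{12}$$

If $\nu$ differs from $\pi_k$ only at the maximizer's states, then $B^\nu\le\ell\tau_k$ everywhere. Therefore
$$V^\nu-V^{\pi_k}=N^\nu B^\nu-N^{\pi_k}B^{\pi_k}\le2\ell\tau_kH .$$
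The minimizer is symmetric. Since $V^*$ lies between the two best-response values, the value bound follows.

For the advantages, write $A^*-B=\gamma PW-W$, and let $q=j\max_a(jB)$. Since $\max_a jA^*=0$, the number $-q(s)$ lies between the minimum and maximum of $(A^*-B)(s,\cdot)$. So some policy $\nu$ satisfies $(A^*-B)^\nu=-q$. This means $W=N^\nu q$, and hence
$$A^*-B=A_q^\nu-q .$$
By (1), we also have
$$A^{\pi_k}-B=A^{\pi_k}_{B^{\pi_k}}-B^{\pi_k}.$$
By (12) and Lemma 1(a), each right side is at most $(\kappa+1)\ell\tau_k$ in absolute value. Thus $\|A^{\pi_k}-A^*\|_\infty\le4\kappa\ell\tau_k$. Solving $4\kappa\ell\tau_k\le\varepsilon$ for $k$ gives the evaluation count. ∎

### A.5 Proof of Proposition 3

Take states $x_i,y_i$ for $0\le i\le k+1$, and an absorbing state of reward $0$.

- Both $x_0$ and $y_0$ lead to the absorbing state. At $x_0$, action $1$ pays $1$ and the others pay $0$. At $y_0$, every action pays $1/m$.
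- For $i\ge1$, all rewards are zero. At $x_i$, action $1$ leads to $x_{i-1}$ and the others lead to $y_{i-1}$. At $y_i$, every action leads to $x_{i-1}$ with probability $1/m$ and to $y_{i-1}$ otherwise.

For any $\pi$, the row vectors $d_i=N^\pi(x_i,\cdot)-N^\pi(y_i,\cdot)$ satisfy
$$d_i=\mathbf 1_{x_i}-\mathbf 1_{y_i}+\gamma\big(\pi(1|x_i)-1/m\big)d_{i-1},\qquad d_{-1}=0 .$$
Hence $\kappa_\star\le2\sum_{n\ge0}(1-1/m)^n=2m$.

The states $y_i$ and the absorbing state have identical actions, so they stay inactive. While $x_i$ is inactive, it has the same mean reward and mean transition as $y_i$. The two then have equal values, and the advantage at an inactive $x_{i+1}$ vanishes. By induction, only $x_0,\dots,x_{n-1}$ can be active after $n$ evaluations.

The returned policy is therefore uniform at $x_k$, and $A^\pi(x_{k+1},\cdot)=0$. On the other hand, $V^*(x_i)-V^*(y_i)=\gamma^i(1-1/m)^{i+1}$. Thus
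$$|A^*(x_{k+1},2)|=\big(\gamma(1-1/m)\big)^{k+1}\ge(1-1/m)^{2(k+1)}\ge e^{-4(k+1)/m}.\qquad∎$$
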